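# On the Complexity of Function Learning: A Short Proof of the Adversary Tree Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer, Long, Maass and Woeginger proved that the optimal total loss for on-line learning of a function class is exactly the loss that can be forced by binary adversary trees. Their theorem covers the discrete loss, as well as every loss on the real line that is a continuous nondecreasing function of the distance and vanishes at distance zero.

We give a short, self-contained proof of the full theorem. For each value that the target may take at a given point, we consider the set of predictions that the learner can afford. Two disjoint sets of this kind would yield a tree that is better than optimal, so any two of them meet. On the real line, a prediction close to the supremum of their left endpoints is then good for all values at once.

**Keywords:** On-line learning, function learning, adversary trees, mistake bounds, Helly's theorem

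## 1. Introduction

We study the on-line model in which a learner repeatedly proposes hypotheses for an unknown function from a class $\mathcal F$, and pays for its errors at points chosen by an adversary. For $\{0,1\}$-valued functions, Littlestone (1988) characterized the optimal number of mistakes by means of binary trees. Auer, Long, Maass and Woeginger (1995, Theorem 1) showed that binary trees give the exact optimal loss for real-valued functions too, although the adversary may then have a continuum of answers.

Their proof for real-valued functions supposes that the learner has no good prediction, selects a damaging answer $y(a)$ for every prediction $a$, and analyzes the map $a\mapsto y(a)$. This takes six cases, according to the side of $a$ on which $y(a)$ lies and whether $|a-y(a)|$ stays bounded near the places where the side changes. Each case needs a suitable choice of two answers and of a partition of the predictions. The discrete loss is treated by a separate induction.

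We instead associate with each answer $y$ the *set* $S_y$ of predictions that are safe against it. If two such sets are disjoint, then either one of them, together with its complement, is the required partition. Thus a single tree construction suffices, and it uses neither the order of the real line nor the form of the loss. It remains to pass from pairwise intersections to one prediction. This is immediate for the discrete loss, and takes one supremum on the real line. Truncating the loss at the learner's budget removes the need to distinguish bounded from unbounded situations.

Several ingredients come from earlier work. The learner is the one of Auer et al. (1995), which extends Littlestone's standard optimal algorithm; we only replace their summable sequence of error terms by a strict inequality. The lower bound, the joining of two nearly optimal trees under a new root, and the use of uniform continuity are also theirs. Taking the supremum of left endpoints is the usual proof of the one-dimensional case of the theorem of Helly (1923). The closest use of that principle known to us is due to Raman, Subedi and Tewari (2024). For the 0-1 loss with set-valued feedback, they show that the Helly number of the feedback sets bounds the branching needed in mistake trees (see also (Raman, Subedi and Tewari, 2023)).

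Other related results include the treatment of the discrete case in (Daniely, Sabato, Ben-David and Shalev-Shwartz, 2015), and a characterization of the optimal absolute loss to within a factor of 2 by differently weighted binary trees (Attias, Hanneke, Kalavasis, Karbasi and Velegkas, 2023). The latter is applied in (Doron-Arad, Mehalel and Mossel, 2026). We know of no earlier proof of the exact theorem in its full generality other than the original one.

In Section 2, we state and prove the theorem, without assuming any of the results just cited. In Section 3, we give two small examples showing that the properties of the loss used in the proof cannot simply be omitted.

## 2. Adversary Trees and Safe Actions

We first recall the definitions of Auer et al. (1995). Let $X$, $Y$ and $A$ be nonempty sets, whose elements we call points, values and actions. Let $\mathcal F\subseteq Y^X$ be nonempty, and let $\ell:A\times Y\to\mathbb R^+=[0,\infty)$ be a loss function.

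A *learning process* has a fixed target $T\in\mathcal F$ and finitely or infinitely many rounds. In round $s$ the learner chooses a hypothesis $h_s:X\to A$, is shown a pair $\langle x_s,T(x_s)\rangle$, and pays $\ell(h_s(x_s),T(x_s))$.¹ A *learning algorithm* $B$ determines $h_s$ from the pairs shown earlier. Let $\mathrm{LC}_\ell(B)$ be the supremum of the total loss of $B$ over all learning processes, and let

$$\text{LC-ARB}_\ell(\mathcal F):=\inf_B \mathrm{LC}_\ell(B).$$

For $\mathcal G\subseteq\mathcal F$ we write

$$\mathcal G(x):=\{f(x):f\in\mathcal G\},\qquad \mathcal G[x,y]:=\{f\in\mathcal G:f(x)=y\}.$$

**Definition.** An *adversary tree* for a nonempty class $\mathcal G\subseteq\mathcal F$ is a finite labeled tree of the following recursive form. Its root has a label $\langle x,\mathcal G\rangle$ with $x\in X$. Either the root is the only node, or it has two outgoing edges, with labels $\langle A_1,y_1\rangle$ and $\langle A_2,y_2\rangle$, such that

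- $A_1,A_2$ form a partition of $A$ into nonempty sets,
- $y_1,y_2$ are distinct elements of $\mathcal G(x)$, and
- the edge $\langle A_i,y_i\rangle$ leads to an adversary tree for $\mathcal G[x,y_i]$.

The *loss* of the edge $\langle A_i,y_i\rangle$ is $\inf_{a\in A_i}\ell(a,y_i)$. For a tree $\mathcal U$, let $\mathrm{INF}_\ell(\mathcal U)$ be the least sum of edge losses along a path from the root to a leaf. Finally, let

$$\mathrm{ADV}_\ell(\mathcal G):=\sup\{\mathrm{INF}_\ell(\mathcal U):\mathcal U\text{ is an adversary tree for }\mathcal G\}.$$

We abbreviate $\mathrm{ADV}_\ell(\mathcal G)$ by $V(\mathcal G)$. The tree with one node shows that $V(\mathcal G)\ge0$. Also $V(\mathcal G')\le V(\mathcal G)$ for $\emptyset\ne\mathcal G'\subseteq\mathcal G$, because a tree for $\mathcal G'$ becomes a tree for $\mathcal G$ with the same edge labels when the classes at its nodes are recomputed from $\mathcal G$.

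**THEOREM 1 (Auer, Long, Maass and Woeginger, 1995)** *Suppose that*

$$(+)\qquad \inf_{a\in A}\ell(a,f(x))=0\quad\text{for all }x\in X\text{ and }f\in\mathcal F,$$

*and that one of the following holds:*

(i) *$A=Y$, and $\ell(a,y)$ is $0$ for $a=y$ and $1$ otherwise;*

(ii) *$A,Y\subseteq\mathbb R$, and $\ell(a,y)=L(|a-y|)$ for a continuous nondecreasing function $L:\mathbb R^+\to\mathbb R^+$ with $L(0)=0$.*

*Then* $\text{LC-ARB}_\ell(\mathcal F)=\mathrm{ADV}_\ell(\mathcal F)$.

**Remark.** Both sides may be infinite. In (ii) the sets $A$ and $Y$ need not be closed, bounded or convex, and $L$ need not be bounded or strictly increasing.

**Proof of Theorem 1:** We first prove that $\text{LC-ARB}_\ell(\mathcal F)\le V(\mathcal F)$. We may suppose that $V(\mathcal F)<\infty$. Fix a real number $K_0>V(\mathcal F)$.

The learner keeps the class $\mathcal G$ of functions consistent with the pairs seen so far, and a remaining budget $K$. It starts with $\mathcal G=\mathcal F$ and $K=K_0$, and maintains the inequality $K>V(\mathcal G)$. For every $x\in X$, its hypothesis $h$ takes as $h(x)$ an action provided by Lemma 1 below. On receiving $\langle x,y\rangle$, it replaces

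$$\mathcal G\ \text{ by }\ \mathcal G[x,y],\qquad K\ \text{ by }\ K-\ell(h(x),y).$$

The target always lies in $\mathcal G$, so $y\in\mathcal G(x)$, and the lemma says precisely that $K>V(\mathcal G)$ is preserved. In particular the budget stays positive, so the total loss is at most $K_0$. Since $K_0>V(\mathcal F)$ was arbitrary, the upper bound follows once the lemma is proved.

**LEMMA 1** *Let $\mathcal G\subseteq\mathcal F$ be nonempty, let $x\in X$, and let $K>V(\mathcal G)$ be real. Then there is an $a\in A$ such that*

$$\ell(a,y)+V(\mathcal G[x,y])<K\qquad\text{for all }y\in\mathcal G(x). \tag{2.1}$$

**Proof of Lemma 1:** Fix $M$ with $V(\mathcal G)<M<K$. For $y\in\mathcal G(x)$ put $v_y:=V(\mathcal G[x,y])$, and define the set of actions that are *safe* for $y$ by

$$S_y:=\{a\in A:\ \ell(a,y)+v_y\le M\}.$$

Since $v_y\le V(\mathcal G)<M$, condition (+) shows that $S_y\neq\emptyset$.

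*Any two safe sets meet.* Suppose that $S_{y_1}\cap S_{y_2}=\emptyset$. Then $y_1\ne y_2$, and $A_1:=A\setminus S_{y_1}$, $A_2:=S_{y_1}$ is a partition of $A$ into nonempty sets with $A_i\cap S_{y_i}=\emptyset$ for $i=1,2$. Form a tree with root $\langle x,\mathcal G\rangle$ and edges $\langle A_i,y_i\rangle$. The $i$th edge has loss at least $M-v_{y_i}$. Below it attach a tree $\mathcal U_i$ for $\mathcal G[x,y_i]$ with

$$\mathrm{INF}_\ell(\mathcal U_i)>v_{y_i}-\bigl(M-V(\mathcal G)\bigr).$$

Each of the finitely many paths from the root to a leaf now has loss greater than $V(\mathcal G)$, contrary to the definition of $V(\mathcal G)$.

*One action serves all values.* If $S_y=A$, then every action satisfies (2.1) for this $y$. So we need only consider the values in

$$C:=\{y\in\mathcal G(x):S_y\ne A\},$$

and we may suppose that $C\ne\emptyset$.

In **case (i)** we have $S_y=\{y\}$ for every $y\in C$. As these sets meet, $C$ has exactly one element, and we take it as $a$.

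In **case (ii)** the set $S_y$ is bounded for every $y\in C$, since each safe action is closer to $y$ than any unsafe one. As the safe sets meet, $\inf S_z\le\sup S_y$ for all $y,z\in C$. Hence

$$p:=\sup_{z\in C}\ \inf S_z$$

is a real number in the closure of $A$, and $\inf S_y\le p\le\sup S_y$ for all $y\in C$. The set $\{t\in\mathbb R:L(|t-y|)+v_y\le M\}$ is a closed interval containing $S_y$, so it contains $p$. Thus

$$L(|p-y|)+v_y\le M\qquad\text{for all }y\in C. \tag{2.2}$$

It remains to move $p$ into $A$. The function $\bar L:=\min(L,K)$ is continuous, monotone and bounded, and therefore uniformly continuous. Choose $\delta>0$ such that $\bar L$ changes by less than $K-M$ when its argument changes by at most $\delta$, and choose $a\in A$ with $|a-p|\le\delta$. By (2.2), every $y\in C$ satisfies

$$\bar L(|a-y|)+v_y\ <\ \bar L(|p-y|)+v_y+(K-M)\ \le\ K.$$

Since $v_y\ge0$, this forces $\bar L(|a-y|)<K$, and so $\bar L(|a-y|)=\ell(a,y)$. This proves (2.1). ■

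For the inequality $\text{LC-ARB}_\ell(\mathcal F)\ge V(\mathcal F)$, let $B$ be a learning algorithm and $\mathcal U$ an adversary tree for $\mathcal F$. Descend from the root as follows. At an interior node with point $x$, let $h$ be the current hypothesis of $B$, follow the edge $\langle A_i,y_i\rangle$ with $h(x)\in A_i$, and show $B$ the pair $\langle x,y_i\rangle$. The algorithm pays at least the loss of that edge. The class at the final leaf is nonempty, and any of its members is a target consistent with all the pairs shown. Hence $\mathrm{LC}_\ell(B)\ge\mathrm{INF}_\ell(\mathcal U)$. Taking the infimum over $B$ and the supremum over $\mathcal U$ finishes the proof of Theorem 1. ■

## 3. Limits of Binary Branching

The proof that any two safe sets meet uses only (+). In case (ii), the choice of one action for all values uses in addition the continuity of $L$ and the order of the real line. The following examples show that the theorem can fail without either of them.

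In both examples $X$ has one point, $\mathcal F=Y^X$ and $Y\subseteq A$, and (+) holds. One answer identifies the target, so every adversary tree has depth at most one.

**EXAMPLE 1** Let $A=\mathbb R$ and $Y=(-1,1]$. Let $L(t)=0$ for $t<1$ and $L(t)=1$ for $t\ge1$. The midpoint of any two values has loss $0$ against both, and it belongs to one part of every partition of $A$. Hence $\mathrm{ADV}_\ell(\mathcal F)=0$. However, an action $a\le0$ has loss $1$ against $y=1$, and an action $a>0$ has loss $1$ against $y=\min(a-1,1)$. Hence $\text{LC-ARB}_\ell(\mathcal F)\ge1$.

**EXAMPLE 2** Let $A=\mathbb R^2$, let $\ell$ be the Euclidean distance, and let $Y$ consist of the vertices of an equilateral triangle with side $1$. The same midpoint argument gives $\mathrm{ADV}_\ell(\mathcal F)\le1/2$. The mean squared distance from any point to the three vertices is at least $1/3$, so $\text{LC-ARB}_\ell(\mathcal F)\ge1/\sqrt3>1/2$.

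## 4. Conclusion

We have derived the adversary tree theorem from two facts. First, for every loss satisfying (+), a budget above the value of the best binary trees allows the learner to guard against any two answers with one action. Second, for the losses in the theorem, a learner who can guard against any two answers can guard against all of them at an arbitrarily small extra cost. The first fact needs one tree construction. The second is trivial for singletons and, on the real line, is Helly's property of intervals, which explains why two branches are enough.

## Notes

1. Auer et al. note that one may also require every pair shown to cause a positive loss. This does not affect LC-ARB: an algorithm for the restricted game can be used in the unrestricted one by ignoring all rounds of loss zero.

## References

Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A., and Velegkas, G. (2023). Optimal learners for realizable regression: PAC learning and online learning. *Advances in Neural Information Processing Systems 36*. arXiv:2307.03848.

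Auer, P., Long, P.M., Maass, W., and Woeginger, G.J. (1995). On the complexity of function learning. *Machine Learning*, 18:187–230.

Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S. (2015). Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16:2377–2404.

Doron-Arad, I., Mehalel, I., and Mossel, E. (2026). Online realizable regression and applications for ReLU networks. *Conference on Learning Theory*. arXiv:2602.19172.

Helly, E. (1923). Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 32:175–176.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Raman, V., Subedi, U., and Tewari, A. (2023). A combinatorial characterization of supervised online learnability. arXiv:2307.03816.

Raman, V., Subedi, U., and Tewari, A. (2024). Online learning with set-valued feedback. *Proceedings of the 37th Conference on Learning Theory*, PMLR 247:4381–4412.
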